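# Least-squares-based three-term conjugate gradient methods on definable functions: unbounded level sets and iteration complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conjugate gradient methods LSTT+ and MLSTT+ of Tang, Li and Cui are known to converge globally under the Wolfe–Powell line search if the level set is bounded and the gradient is Lipschitz continuous. For general smooth functions the boundedness cannot be dropped. We show that it can be dropped for semialgebraic functions, and more generally for functions definable in an o-minimal structure, that are bounded below and have a uniformly continuous gradient on the level set. The geometric mean of the gradient norms then tends to zero. If the gradient is also $L$-Lipschitz on $\mathbb R^n$, the unmodified MLSTT+ method finds an $\epsilon$-stationary point within $CL(f(x_0)-\inf f)\epsilon^{-2}$ iterations. Here $C$ depends only on the line search parameters and on the number $m$ of times the gradient can cross a hyperplane along a line. For Armijo parameters at most $1/3$, examples show that the order $\epsilon^{-2}$ is sharp, that $C$ must grow exponentially with $m$, and that uniform continuity cannot be omitted.

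**MSC:** 90C30; 65K05; 03C64

**Keywords:** Three-term conjugate gradient method; Wolfe–Powell line search; Global convergence; Iteration complexity; Definable function

## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^n}f(x),$$
where $f$ is continuously differentiable with gradient $g$. A conjugate gradient (CG) method computes $x_{k+1}=x_k+\alpha_kd_k$, classically with $d_0=-g_0$ and $d_k=-g_k+\beta_kd_{k-1}$. We write $f_k=f(x_k)$, $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The Hestenes–Stiefel [1] and Polak–Ribière–Polyak [2, 3] parameters are
$$\beta_k^{\rm HS}=\frac{g_k^Ty_{k-1}}{d_{k-1}^Ty_{k-1}},\qquad \beta_k^{\rm PRP}=\frac{g_k^Ty_{k-1}}{\|g_{k-1}\|^2}.$$
Throughout, $\alpha_k>0$ is any stepsize satisfying the *Wolfe–Powell conditions*
$$f_{k+1}-f_k\le\delta\alpha_kg_k^Td_k,\qquad g_{k+1}^Td_k\ge\sigma g_k^Td_k,\tag{1}$$
with fixed $0<\delta<\sigma<1$.

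Both parameters can fail on nonconvex functions [4]. Gilbert and Nocedal [5] proved that their positive parts, HS+ and PRP+, give $\liminf\|g_k\|=0$ under sufficient descent and two hypotheses:

- **(B)** the level set $\Omega=\{x:f(x)\le f(x_0)\}$ is bounded;
- **(L)** $g$ is Lipschitz continuous on an open set containing $\Omega$.

Hager and Zhang [6] obtained the same conclusion for a method with built-in sufficient descent. Tang, Li and Cui [7] fitted a Hager–Zhang-type direction to the three-term direction of [8] by least squares. This produced the method LSTT+ and, with an idea from [9], the method MLSTT+, which performed best in their tests. Their main result [7, Theorems 2 and 3] is that, under (B) and (L), both methods terminate or satisfy $\liminf\|g_k\|=0$.

This theory has two limitations. The first is (B), which fails for problems as simple as logistic regression with separable data. Dai et al. [10] showed that (B) cannot be omitted for PRP-type methods. Diao [11] recently constructed a smooth function, bounded below and with Lipschitz gradient, on which HS and many quasi-Newton methods keep $\|g_k\|=1$. His example also applies to LSTT+ and MLSTT+ (see Sect. 5).

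The second limitation is the absence of a rate. Nonconvex complexity bounds are available for CG schemes with restart tests or safeguards designed for that purpose [12–14]. Similarly, (L) has been avoided by modifying the method [15]. The sign test in LSTT+ and MLSTT+ gives no control of $\|d_k\|/\|g_k\|$.

We address both limitations without changing the methods. Put $\Delta=f(x_0)-\inf f$.

1. Suppose that $\Delta<\infty$, that $g$ is uniformly continuous on $\Omega$, and that the variation of $g$ over $W$ ordered collinear points of $\Omega$ is $o(W)$, uniformly in the points. Then both methods terminate or satisfy $(\prod_{k<N}\|g_k\|)^{1/N}\to0$ (Theorem 1). This contains Theorems 2 and 3 of [7]. The variation condition follows from the other two whenever $f$ is definable, **whether or not $\Omega$ or the iterates are bounded**. The conclusions of [5, 6] recalled above extend in the same way (Corollary 2).
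2. If $f$ is definable and bounded below and $g$ is Lipschitz continuous on $\Omega$, then MLSTT+ satisfies $\sum_k\min_{j\le k}\|g_j\|^2<\infty$, with an explicit bound (Theorem 2). It therefore has the $O(\epsilon^{-2})$ complexity of steepest descent. The same holds for real analytic $f$ under (B).

We use the observation of Gilbert and Nocedal that a long direction with nonnegative parameter turns only slightly. They conclude that a failing method would leave every bounded set. We show instead that its iterates would stay close to a line along which the gradient keeps oscillating. Definability excludes this. The tools for that last step, uniform finiteness and Crofton's formula, are standard in tame geometry [16, 17].

Section 2 recalls the methods. Convergence is proved in Sect. 3 and the complexity bound in Sect. 4. Section 5 contains the examples, and Sect. 6 concludes.

## 2 The LSTT+ and MLSTT+ methods

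Write $\hat p=p/\|p\|$ for $p\ne0$. For $k\ge1$ let
$$w_{k-1}=\begin{cases}y_{k-1}&\text{for LSTT+},\\ \|g_k\|(\hat g_k-\hat g_{k-1})&\text{for MLSTT+},\end{cases}$$
and
$$\beta_k=\frac{g_k^Tw_{k-1}}{d_{k-1}^Ty_{k-1}}-\frac{g_k^Td_{k-1}}{\|d_{k-1}\|^2},\qquad\theta_k=\frac{g_k^Td_{k-1}}{d_{k-1}^Ty_{k-1}}.$$
The directions of [7] are
$$d_k=\begin{cases}-g_k+\beta_kd_{k-1}-\theta_kw_{k-1}&\text{if }k\ge1\text{ and }\beta_k>0,\\-g_k&\text{otherwise}.\end{cases}\tag{2}$$

> **Algorithm 1** (LSTT+ and MLSTT+ [7])
>
> **Step 0.** Take $x_0\in\mathbb R^n$ and $k=0$.
>
> **Step 1.** Terminate if $g_k=0$.
>
> **Step 2.** Form $d_k$ from (2) and select $\alpha_k$ satisfying (1).
>
> **Step 3.** Put $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one, and return to Step 1.

We use the notation
$$a=\frac1{1-\sigma}>1,\qquad u_k=\hat d_k,\qquad h_k=\frac{\|g_k\|^2}{\|d_k\|}.$$
For $p\neq0$, a unit vector $u$ and $t\ge0$, the inequality $|\|p\|-t|\le\|p-tu\|$ gives
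$$\|\hat p-u\|\le 2\|p-tu\|/\|p\|.\tag{3}$$
In particular, $\|w_{k-1}\|\le2\|y_{k-1}\|$ for both methods.

The first lemma applies to any sufficient descent direction.

**Lemma 1** *Suppose that $g_k\ne0$, that (1) holds, and that for some $c>0$*
$$g_k^Td_k\le-c\|g_k\|^2.\tag{4}$$
*Then $h_k\le\|g_k\|/c$, $|\theta_{k+1}|\le a$, and*
$$f_k-f_{k+1}\ge c\delta h_k\|s_k\|,\qquad d_k^Ty_k\ge\frac ca\|g_k\|^2,\qquad\|y_k\|\ge\frac cah_k.\tag{5}$$

*Proof* The first inequality in (5) follows from the first condition in (1). The second condition gives $d_k^Ty_k\ge|g_k^Td_k|/a$. This proves the second inequality, and also $\theta_{k+1}=1+g_k^Td_k/(d_k^Ty_k)\in[1-a,1)$. The two remaining bounds follow from the Cauchy–Schwarz inequality. □

**Lemma 2** *The directions (2) are well defined and satisfy (4) with $c=1$. For $k\ge1$ one can write $d_k=b_kd_{k-1}+v_k$ with*
$$0\le b_k\le\frac{a\|g_k\|\|w_{k-1}\|}{\|g_{k-1}\|^2},\qquad\|v_k\|\le2\|g_k\|+a\|w_{k-1}\|.\tag{6}$$

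*Proof* As noted in [7], the first case of (2) gives $g_k^Td_k=-\|g_k\|^2-(g_k^Tu_{k-1})^2$. By induction and Lemma 1, (4) holds and all denominators are positive.

Put $b_k=\max\{g_k^Tw_{k-1}/(d_{k-1}^Ty_{k-1}),0\}$. Its bound follows from (5). In both cases of (2),
$$v_k=-g_k+(\max\{\beta_k,0\}-b_k)d_{k-1}-\theta w_{k-1}\quad\text{with }\theta\in\{0,\theta_k\}.$$
Since $|\max\{\beta_k,0\}-b_k|\le\|g_k\|/\|d_{k-1}\|$ and $|\theta|\le a$, the bound on $v_k$ follows. □

## 3 Convergence analysis without bounded level sets

### 3.1 Assumptions

A *chain* in a set $X$ is a sequence $p_j=x+t_ju\in X$, $j=0,\dots,W$, with $\|u\|=1$ and $t_0<\dots<t_W$. Define
$$V(W)=\sup\Big\{\sum_{j=1}^W\|g(p_j)-g(p_{j-1})\|:\ p_0,\dots,p_W\text{ is a chain in }\Omega\Big\}.$$
This is the modulus of variation [18] of $g$, taken uniformly over lines.

**Assumption 1** $f$ is bounded below, and $g$ is uniformly continuous on $\Omega$.

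**Assumption 2** $V(W)/W\to0$ as $W\to\infty$.

We say that $g$ has *crossing number at most $m$ on $X$* if, for every chain in $X$, each affine hyperplane strictly separates $g(p_{j-1})$ from $g(p_j)$ for at most $m$ indices $j$. For a polynomial $f$ of degree $p\ge1$, one can take $m=p-1$ on $\mathbb R^n$, whatever the dimension.

A function is *definable* if its graph belongs to an o-minimal structure on the real field. We need the following facts from [16].

- The semialgebraic sets form such a structure. So does $\mathbb R_{\rm an}$, which adds the restrictions of analytic functions to compact cubes, and so does $\mathbb R_{\rm an,exp}$, which also adds $\exp$.
- Arithmetic operations, composition and differentiation preserve definability.
- The sets of a definable family have a uniformly bounded number of connected components.

**Lemma 3** *(i) The crossing number of $g$ is finite on $\mathbb R^n$ if $f$ is definable, and finite on every bounded set if $f$ is real analytic.*

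*(ii) If $g$ has crossing number at most $m$ on $X$, every chain in $X$ satisfies*
$$\sum_j\|g(p_j)-g(p_{j-1})\|\le2nm\sup_X\|g\|.\tag{7}$$
*If no $g(p_j)$ vanishes, then also*
$$\sum_j\|\hat g(p_j)-\hat g(p_{j-1})\|\le\pi m.\tag{8}$$

*Proof* (i) The sets $\{t:v^Tg(x+tu)>b\}$ form a definable family with parameters $(x,u,v,b)$. They therefore have a uniformly bounded number of boundary points. Each strict separation produces a boundary point in $(t_{j-1},t_j)$. For analytic $f$, apply this argument to the restriction of $g$ to a cube.

(ii) For the $i$th component of $g$, the sum $\sum_j|g^{(i)}(p_j)-g^{(i)}(p_{j-1})|$ is the integral over $b$ of the number of $j$ for which $b$ lies strictly between the two values. It is thus at most $2m\sup_X\|g\|$, which gives (7).

A uniformly random hyperplane through the origin strictly separates two nonzero vectors with probability equal to their angle divided by $\pi$. Taking expectations, the angles between consecutive $g(p_j)$ sum to at most $\pi m$. Chords are no longer than arcs, so (8) follows. □

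**Lemma 4** *Let Assumption 1 hold, and consider descent directions with steps satisfying (1). Then $G:=\sup_\Omega\|g\|$ is finite, and for $k\ge1$ the ball of radius $(f_0-f_1)/G$ about $x_k$ lies in $\Omega$. Moreover, Assumption 2 holds if $f$ is definable or $\Omega$ is bounded.*

*Proof* For $\eta>0$ choose $r(\eta)>0$ such that $\|g(x)-g(x')\|\le\eta$ whenever $x,x'\in\Omega$ and $\|x-x'\|\le r(\eta)$. Let $x\in\Omega$ with $\|g(x)\|>1$, and put $x(t)=x-t\hat g(x)$ for $0\le t\le r(1)$. Whenever $x(t)\in\Omega$, the derivative of $f(x(t))$ is at most $1-\|g(x)\|<0$. Hence the segment cannot leave the closed set $\Omega$, and $r(1)(\|g(x)\|-1)\le\Delta$. Thus $G<\infty$.

A segment starting at $x_k$, $k\ge1$, needs length at least $(f_0-f_1)/G$ to reach the level $f_0$. This proves the second claim.

If $f$ is definable, $V$ is bounded by Lemma 3. If $\Omega$ has finite diameter $D$, at most $D/r(\eta)$ gaps of a chain exceed $r(\eta)$. Hence $V(W)\le W\eta+2GD/r(\eta)$ for every $\eta>0$. □

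### 3.2 Global convergence

The next lemma bounds the distance of consecutive iterates from a line by the decrease of $f$. No bound on the step lengths is needed.

**Lemma 5** *Assume (1) and (4), and suppose that*
$$\|u_i-u_{i-1}\|\le Eh_i,\qquad h_i\le Rh_j\qquad(k<i\le j\le k+W).$$
*Then there is a chain $p_k=x_k,p_{k+1},\dots,p_{k+W}$ in $\mathbb R^n$ with*
$$\|x_j-p_j\|\le\frac{ERW}{c\delta}(f_k-f_{k+W})\qquad(k\le j\le k+W).$$

*Proof* Put $p_j=x_k+\big(\sum_{l=k}^{j-1}\|s_l\|\big)u_k$. For $k\le l\le k+W$ we have $\|u_l-u_k\|\le E\sum_{i=k+1}^lh_i\le ERWh_l$. Therefore
$$\|x_j-p_j\|\le\sum_{l=k}^{j-1}\|s_l\|\|u_l-u_k\|\le ERW\sum_{l=k}^{j-1}h_l\|s_l\|.$$
Now apply (5). □

We state the convergence theorem for all directions that satisfy (4) with a fixed $c$ and, for some $K$ and all $k\ge1$,
$$d_k=b_kd_{k-1}+v_k,\qquad0\le b_k\le\frac{K\|y_{k-1}\|}{\|g_{k-1}\|^2},\qquad\|v_k\|\le K.\tag{9}$$
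This is a relative of Property (∗) in [5]. Under Assumption 1, Lemma 2 shows that LSTT+ and MLSTT+ satisfy (9) with $K=4aG$.

**Theorem 1** *Let Assumptions 1 and 2 hold. Let $\{x_k\}$ be generated by LSTT+, by MLSTT+, or by any method satisfying (1), (4) and (9). Then either $g_k=0$ for some $k$, or*
$$\lim_{N\to\infty}\Big(\prod_{k=0}^{N-1}\|g_k\|\Big)^{1/N}=0.\tag{10}$$
*In the latter case $\liminf_{k\to\infty}\|g_k\|=0$.*

*Proof* Suppose that no $g_k$ vanishes. By (9) and the last inequality in (5),
$$\frac{\|g_k\|^2}{h_k}=\|d_k\|\le\frac{K\|y_{k-1}\|}{h_{k-1}}+K\le K\Big(1+\frac ac\Big)\frac{\|y_{k-1}\|}{h_{k-1}}.$$
With $\lambda_k=\|g_k\|^2/G^2\in(0,1]$ and $A=K(1+a/c)/G^2$, this reads
$$\lambda_k\le A\|y_{k-1}\|\,h_k/h_{k-1}.\tag{11}$$
Put $M=\max\{1,2AG\}$, so that $A\|y_j\|\le M$ for all $j$.

Fix $\rho\in(0,1)$. By Assumption 2, choose $W$ with $V(W)<\rho W/A$. Let $P_k=\prod_{j=k+1}^{k+W}\lambda_j$. We claim that
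$$P_k^2\le\rho^W\,h_{k+W}/h_k\quad\text{for all large }k.\tag{12}$$

Suppose that this inequality fails on an infinite set $\mathcal K$. For $k\in\mathcal K$, multiplying (11) over the indices $k+1,\dots,k+W$ and using $h_{k+W}/h_k<P_k^2/\rho^W$ gives
$$\rho^W<P_k\prod_{j=k}^{k+W-1}A\|y_j\|.\tag{13}$$
Since $P_k\le1$, the arithmetic–geometric mean inequality yields
$$\sum_{j=k}^{k+W-1}\|y_j\|>\rho W/A.\tag{14}$$

Inequality (13) also gives $P_k>\lambda_*:=(\rho/M)^W$. Hence $\lambda_j>\lambda_*$ for $k<j\le k+W$. For these $j$, (11), (3) and (9) imply
$$h_{j-1}\le\frac M{\lambda_*}h_j,\qquad\|u_j-u_{j-1}\|\le\frac{2K}{\|d_j\|}\le\frac{2K}{G^2\lambda_*}h_j.$$
So Lemma 5 applies with $E=2K/(G^2\lambda_*)$ and $R=(M/\lambda_*)^W$, which do not depend on $k$.

The sequence $f_k$ converges. The resulting chains therefore satisfy $\max_j\|x_j-p_j\|\to0$ as $k\to\infty$ in $\mathcal K$. By Lemma 4 they eventually lie in $\Omega$, and uniform continuity gives
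$$\sum_{j=k}^{k+W-1}\|y_j\|\le V(W)+o(1).$$
This contradicts (14) and proves (12).

Let (12) hold for $k\ge k_0$. Multiplying it over $k=k_0,k_0+W,\dots,k_0+(J-1)W$ and using $h_k\le G/c$, we obtain
$$\prod_{j=k_0+1}^{k_0+JW}\lambda_j^2\le\rho^{JW}\frac G{ch_{k_0}}.$$
As all $\lambda_j\le1$, it follows that $\limsup_N(\prod_{j<N}\lambda_j^2)^{1/N}\le\rho$. Since $\rho$ was arbitrary, (10) holds. □

Under (B), the set $\Omega$ is compact, so both assumptions hold by Lemma 4. Theorem 1 thus contains [7, Theorems 2 and 3]. The other case of Lemma 4 removes (B).

**Corollary 1** *Let $f$ be definable and bounded below, and let $g$ be uniformly continuous on $\Omega$. Then LSTT+ and MLSTT+ terminate or satisfy (10).*

The theorem also covers the classical two-term methods. The Hager–Zhang method [6] uses, for a fixed $\eta_0>0$, the parameter
$$\beta_k^{\rm HZ}=\max\Big\{\beta_k^{\rm HS}-\frac{2\theta_k\|y_{k-1}\|^2}{d_{k-1}^Ty_{k-1}},\ \frac{-1}{\|d_{k-1}\|\min\{\eta_0,\|g_{k-1}\|\}}\Big\}.$$
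It satisfies (4) with $c=7/8$ [6, Theorem 1.1].

**Corollary 2** *Under (1) and the hypotheses of Corollary 1, the Hager–Zhang method terminates or satisfies $\liminf\|g_k\|=0$. So do PRP+ and HS+, provided that (4) holds with a fixed $c$.*

*Proof* Otherwise $\|g_k\|\ge\epsilon>0$ for all $k$. Take $b_k$ to be the positive part of the parameter. By Lemma 1 and $\|y_{k-1}\|\le2G$, it obeys the bound in (9). Also $\|v_k\|\le G$ for PRP+ and HS+, and $\|v_k\|\le G+1/\min\{\eta_0,\epsilon\}$ for the Hager–Zhang method. Theorem 1 gives a contradiction. □

## 4 Iteration complexity of MLSTT+

In MLSTT+, the growth of $1/h_k$ is governed by the normalized gradients. This allows us to use (8), which involves neither $n$ nor $G$.

**Assumption 3** $f$ is bounded below. On some set $X\supseteq\Omega$, the gradient is $L$-Lipschitz and has crossing number at most $m$, where $m\ge1$.

By Lemma 3, this holds for every definable $f$ that is bounded below and satisfies (L). It also holds for every real analytic $f$ satisfying (B). Define
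$$r_0=\inf_{k\ge1}\operatorname{dist}(x_k,\mathbb R^n\setminus X),\qquad\bar L=\max\{L,\|g_0\|/r_0\}.$$
Lemma 4 gives $r_0\ge(f_0-f_1)/G>0$. We have $\bar L=L$ if $X=\mathbb R^n$, or merely if $X$ contains all points within distance $\|g_0\|/L$ of $\Omega$. Finally, put
$$W=\lceil8\pi am\rceil,\qquad\kappa=\frac{\delta}{256a^2W(3a)^W},\qquad\Lambda=\log_2(6a).$$
By (5) and Lipschitz continuity, every step satisfies
$$f_j-f_{j+1}\ge\delta h_j^2/(aL).\tag{15}$$

The following lemma says that $W$ consecutive iterations either reduce $f$ substantially or increase $h_k$ by a large factor.

**Lemma 6** *Let Assumption 3 hold for a run of MLSTT+, and let $0<\epsilon\le\min_{j\le k+W}\|g_j\|$. Put $\tau_j(\epsilon)=\max\{4,\epsilon/(2ah_j)\}$. Then $\tau_{k+W}(\epsilon)\le(3a)^W\tau_k(\epsilon)$, and at least one of the following holds:*
$$f_k-f_{k+W+1}\ge\kappa\epsilon^2/\bar L,\tag{16}$$
$$\tau_{k+W}(\epsilon)\le2^{-W}\tau_k(\epsilon).\tag{17}$$

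*Proof* Let $T_j=\epsilon/(2ah_j)$ and $\zeta_j=\|\hat g_j-\hat g_{j-1}\|\le2$. Since $\|w_{j-1}\|=\zeta_j\|g_j\|$, (6) gives $b_j\le a\zeta_j\|g_j\|^2/\|g_{j-1}\|^2$ and $\|v_j\|\le4a\|g_j\|$. For $k<j\le k+W$, the triangle inequality and (3) then yield
$$T_j\le2+a\zeta_jT_{j-1},\qquad\|u_j-u_{j-1}\|\le8ah_j/\epsilon.\tag{18}$$
In particular $\tau_j(\epsilon)\le3a\,\tau_{j-1}(\epsilon)$, which proves the first assertion.

Suppose that both (16) and (17) fail. If $T_j\le4$ for some $j\in[k,k+W]$, then $h_j\ge\epsilon/(8a)$, and (15) implies (16). Hence $\tau_j(\epsilon)=T_j>4$ throughout this range. By (18), $T_j\le2a\zeta_jT_{j-1}$ for $k<j\le k+W$. The failure of (17) now gives $\prod_{j=k+1}^{k+W}2a\zeta_j>2^{-W}$, and so
$$\sum_{j=k+1}^{k+W}\zeta_j>\frac W{4a}.\tag{19}$$

Lemma 5 applies with $c=1$, $E=8a/\epsilon$ and $R=(3a)^W$. Since (16) fails, its chain satisfies
$$\|x_j-p_j\|\le\frac{8a(3a)^WW}{\delta\epsilon}\cdot\frac{\kappa\epsilon^2}{\bar L}=\frac\epsilon{32a\bar L}<r_0.$$
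As $p_k=x_k$, the whole chain lies in $X$, and $\|g(p_j)-g_j\|\le\epsilon/(32a)$. Thus $g(p_j)\ne0$, and (3) gives $\|\hat g(p_j)-\hat g_j\|\le1/(16a)$. With (19) we get
$$\sum_{j=k+1}^{k+W}\|\hat g(p_j)-\hat g(p_{j-1})\|>\frac W{4a}-\frac W{8a}\ge\pi m.$$
This contradicts (8). □

**Theorem 2** *Let Assumption 3 hold, and let $\{x_k\}$ be generated by MLSTT+. Then*
$$\sum_{k\ge0}\ \min_{j\le k}\|g_j\|^2\le C\bar L\Delta,\qquad C=\frac{3W\Lambda}\kappa.\tag{20}$$
*The constant $C$ depends only on $m$, $\delta$ and $\sigma$. For every $\epsilon>0$, some $k\le C\bar L\Delta\epsilon^{-2}$ satisfies $\|g_k\|\le\epsilon$. For an infinite run, $\min_{j\le k}\|g_j\|=o(k^{-1/2})$.*

*Proof* Let $\epsilon_i=\min_{j\le(i+1)W}\|g_j\|$. If the method terminates, consider only those $i$ for which $(i+1)W$ precedes the final index. Call $i$ *productive* if (16) holds with $k=iW$ and $\epsilon=\epsilon_i$. Let $n_J$ be the number of productive $i<J$.

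The sequence $\epsilon_i$ is nonincreasing, and $\tau_j(\epsilon)$ is nondecreasing in $\epsilon$. Also $\tau_0(\epsilon_0)=4$, because $h_0=\|g_0\|$. Applying Lemma 6 successively gives
$$4\le\tau_{JW}(\epsilon_{J-1})\le4\,(3a)^{Wn_J}\,2^{-W(J-n_J)}.$$
Hence, for every admissible $J$,
$$J\le\Lambda n_J.\tag{21}$$

Summation by parts, using (21) and the monotonicity of $\epsilon_i$, yields
$$\sum_{i<J}\epsilon_i^2\le\Lambda\sum_{\substack{i<J\\ i\text{ productive}}}\epsilon_i^2\le\frac{\Lambda\bar L}\kappa\sum_{i<J}\big(f_{iW}-f_{(i+1)W+1}\big)\le\frac{2\Lambda\bar L\Delta}\kappa.$$
The last inequality holds because each step is counted at most twice.

In (20), the terms with $(i+1)W\le k<(i+2)W$ are at most $\epsilon_i^2$. Each of the first $W$ terms is at most $\|g_0\|^2\le aL\Delta/\delta\le\bar L\Delta/\kappa$, by (15). The total is at most $W(1+2\Lambda)\bar L\Delta/\kappa$, which proves (20). The last two assertions follow because the terms of the series are nonincreasing. □

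The same count gives a linear rate under the Polyak–Łojasiewicz inequality, without convexity.

**Corollary 3** *Suppose in addition that $\|g(x)\|^2\ge2\mu(f(x)-\inf f)$ on $\Omega$, with $\mu>0$. Whenever $x_{JW+1}$ is generated,*
$$f_{JW+1}-\inf f\le\Delta\,(1+2\kappa\mu/\bar L)^{-J/(2\Lambda)}.$$

*Proof* We have $\epsilon_i^2\ge2\mu(f_{(i+1)W+1}-\inf f)$. For productive $i$, the gap $f-\inf f$ therefore shrinks by a factor of at least $1+2\kappa\mu/\bar L$ between the indices $iW$ and $(i+1)W+1$. By (21), at least $J/(2\Lambda)$ productive $i<J$ have the same parity. Their ranges share no step. □

*Remark* For MLSTT+ one always has $g_k^Tw_{k-1}\ge0$. The proof of Lemma 2 then remains valid if the test $\beta_k>0$ is deleted from (2). Theorems 1 and 2 thus also hold for this variant, which never restarts.

## 5 Sharpness of the results

### 5.1 The order of the complexity bound

For $\delta\le1/2$, the order $L\Delta\epsilon^{-2}$ is attained with $m=1$, by the quadratic used in [19, Proposition 4.1]. Take
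$$f(x)=\tfrac12\sum_{i=1}^n(x^{(i)}-x^{(i+1)}-1)^2,\qquad x^{(n+1)}:=0,\qquad x_0=0,$$
so that $L=4$ and $\Delta=n/2$. With unit stepsizes, induction gives $g_k=-e_{k+1}$, $d_k=e_1+\dots+e_{k+1}$, $g_{k+1}^Td_k=0$ and $f_k-f_{k+1}=1/2$ for $k<n$. Thus (1) holds, and the first $L\Delta/2$ gradients have norm one. Scaling $x$ and $f$ gives other values of $L$ and $\epsilon$.

### 5.2 The dependence on the crossing number

We build runs from geodesic polygons $u_{-1},u_0,u_1,\dots$ on the unit sphere. Let $\psi_k\in(0,\pi/2]$ be the length of the side from $u_{k-1}$ to $u_k$, and let $q_k$ be its unit tangent at $u_{k-1}$. Let $\omega_k\in[0,\pi]$ be the angle between the incoming and outgoing tangents at $u_{k-1}$.

**Lemma 7** *Suppose that $\psi_0=\pi/2$ and*
$$\tan\psi_k=\frac{\sin\psi_{k-1}}{1-\cos\psi_{k-1}\cos\omega_k}\qquad(k\ge1).\tag{22}$$
*Let $x_{k+1}=x_k+\ell_ku_k$ with $\ell_k>0$. If $g(x_k)=-q_k$ and $f_k-f_{k+1}\ge\delta\ell_k\sin\psi_k$, then these points are iterates of both LSTT+ and MLSTT+, with steps satisfying (1).*

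*Proof* We have $u_k=\cos\psi_k\,u_{k-1}+\sin\psi_k\,q_k$. Hence $g_k^Tu_{k-1}=0$ and $g_k^Tu_k=-\sin\psi_k$, which gives (1). If $q'$ is the incoming tangent at $u_{k-1}$, then $q_{k-1}=\sin\psi_{k-1}\,u_{k-1}+\cos\psi_{k-1}\,q'$. So $g_k^Tg_{k-1}=\cos\psi_{k-1}\cos\omega_k$.

Put $d_k=u_k/\sin\psi_k$. Then $d_0=-g_0$, $w_{k-1}=y_{k-1}$, $d_{k-1}^Ty_{k-1}=1$, $\theta_k=0$ and $\beta_k=1-\cos\psi_{k-1}\cos\omega_k>0$. Equation (22) says precisely that $d_k=-g_k+\beta_kd_{k-1}$. □

Call a side with $\omega_k=\pi$ a *reversal*. By (22), it has length $\psi_{k-1}/2$. The polygon consisting only of reversals, with $\ell_k=1$, gives Diao's orbit [11] up to an isometry. His function is therefore a counterexample for both methods, and Assumption 2 cannot be deleted from Theorem 1. The next two constructions start from that polygon.

**Proposition 1** *There is an absolute constant $L_0$ with the following property. For every sufficiently large integer $\nu$, there is a semialgebraic $f$ on $\mathbb R^3$ with $L_0$-Lipschitz gradient, crossing number at most $48\nu$ and $\Delta\le5$, on which MLSTT+ has a run whose first $2^\nu$ gradients have norm one. This holds for all $0<\delta<\sigma<1$.*

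Consequently, for fixed $\delta$ and $\sigma$, the best constant in (20) is $2^{\Theta(m)}$ as $m\to\infty$.

*Proof* Put $J=2^\nu$ and $\psi=\pi/(64J)$.

*The polygon.* Begin with reversals, so that $\psi_{\nu+5}=\psi$. From this side on, use $J$ *cycles*, each consisting of a side of length $\psi$ followed by $4\nu$ reversals. A cycle stays on its first side. It ends at distance $\bar\psi=\psi\sum_{i=0}^{4\nu}(-1/2)^i\in[2\psi/3,\psi]$ from its start, moving forward along a side of length $\psi'=\psi J^{-4}$.

By (22), the next cycle must begin with a turn $\omega$ such that
$$1-\cos\psi'\cos\omega=\sin\psi'/\tan\psi.$$
The right-hand side lies in $(1-\cos\psi',J^{-4}]$. So there is a solution $\omega\in(0,\pi/2)$, and it satisfies $1-\cos\omega\le J^{-4}$. The unit tangent jumps by at most $2J^{-2}$ at such a turn.

The arcs from the start to the end of each cycle form a unit-speed curve $\Gamma$ of length $J\bar\psi<0.05$. Choose coordinates with $\Gamma(0)=e_1$ and $\Gamma'(0)=e_2$. Since $\Gamma''=-\Gamma$ on each arc, for large $J$ we have $\|\Gamma-e_1\|\le0.05$ and $\|\Gamma'-e_2\|\le0.1$. Hence the slope $\Gamma^{(2)}/\Gamma^{(1)}$ lies in $[-1,1]$ and has derivative at least $3/4$.

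Every $u_k$, $k\ge0$, is within angle $\pi/4$ of $e_1$. For the vertices preceding the cycles, this holds because they lie, together with $e_1$, on the side from $u_0$ to $u_1$. The other vertices are within angle $J\psi$ of $e_1$.

*The function.* Let $u_N$ be the last vertex. Take $\ell_k=J^3$ if $u_k$ ends a cycle, and $\ell_k=1$ otherwise. The long steps divide $x_0,\dots,x_N$ into $J$ groups of at most $6\nu$ points each. Each step increases the first coordinate by more than $2/3$, so the closed balls of radius $1/3$ about these points are disjoint. Moreover,
$$F_k:=\sum_{j=k}^{N-1}\ell_j\sin\psi_j\le\pi+J(2\psi+J^3\psi')<4.$$
Define
$$f(x)=\sum_{k=0}^N\big(\max\{0,1-9\|x-x_k\|^2\}\big)^2\big(F_k-q_k^T(x-x_k)\big).$$
This function is semialgebraic and at least $-1/3$, and its gradient has an absolute Lipschitz constant. We have $f(x_k)=F_k$ and $g(x_k)=-q_k$, so Lemma 7 applies. Clearly $N\ge2^\nu$.

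*The crossing number.* Put $Z_1=x_0$ and $Z_{i+1}=Z_i+J^3\Gamma(i\bar\psi)$. The balls of group $i$ lie within $7\nu J$ of $Z_i$. Projected on the first two coordinates, the $Z_i$ are the vertices of a convex graph. Its slopes lie in $[-1,1]$, its horizontal gaps are at least $J^3/2$, and its slope increases by at least $\psi/2$ at each vertex. For $i<j<l$, the point $Z_j$ is therefore at distance at least $\psi J^3/16=\pi J^2/1024$ from the segment $[Z_i,Z_l]$.

Suppose that a line met balls of the groups $i$, $j$ and $l$. It would meet them in this order, as the first coordinate shows. The distance above would then be at most $14\nu J$, which is impossible for large $\nu$. So a line meets at most $12\nu$ balls. On each ball $g$ is a polynomial of degree at most four, and $g=0$ outside the balls. The crossing number is thus at most $48\nu$. □

### 5.3 The role of uniform continuity

**Proposition 2** *For $\delta\le1/3$, there is a bounded definable $C^1$ function on $\mathbb R^2$ with bounded gradient on which LSTT+ and MLSTT+ have a run with $\|g_k\|=1$ for all $k$.*

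By Lemma 3, this function satisfies Assumption 2. Hence uniform continuity cannot be deleted from Theorem 1 or Corollary 1.

*Proof* Use the polygon of reversals, in the form $u_k=(\cos\varphi_k,\sin\varphi_k)$ with $\varphi_k=\frac\pi6(-\frac12)^k$, $k\ge-1$. Put $\xi_k=2^{k/2}$ and $\vartheta(\xi)=\pi/(3\xi^2)$. Then
$$\psi_k=\frac\pi{2\xi_k^2},\qquad q_k=\big(\sin\vartheta(\xi_k),\,(-1)^k\cos\vartheta(\xi_k)\big).$$
Write $\tan t=\sum_{j\ge0}c_jt^{2j+1}$, where all $c_j>0$. For $\xi>1/\sqrt3$ define
$$Y(\xi)=(\sqrt2-1)\sum_{j\ge0}\frac{c_j(\pi/6)^{2j+1}}{1+2^{-2j-1/2}}\,\xi^{-4j-1},\qquad F(\xi)=\int_\xi^\infty(\sin\vartheta-Y'\cos\vartheta).$$
Then $Y>0$, $Y'<0$, and $Y(\xi)+Y(\sqrt2\,\xi)=(\sqrt2-1)\,\xi\tan\frac\pi{6\xi^2}$. Therefore the points $x_k=(\xi_k,(-1)^{k+1}Y(\xi_k))$ satisfy $x_{k+1}-x_k=\ell_ku_k$, with $\ell_k=(\sqrt2-1)\xi_k/\cos\varphi_k$.

Let $\Phi(t)=(t^2-1)/(t^2+1)$. Let $\chi$ be a piecewise polynomial $C^1$ function equal to $0$ for $\xi\le3/4$ and to $1$ for $\xi\ge1$. Set
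$$f(\xi,\upsilon)=\chi(\xi)\Big[F(\xi)+Y(\xi)\cos\vartheta(\xi)\,\Phi\big(\upsilon/Y(\xi)\big)\Big],$$
with $f=0$ for $\xi\le3/4$. As functions of $1/\xi$, the functions $Y$, $F$ and $\cos\vartheta$ are analytic on a neighborhood of $[0,4/3]$. So $f$ is definable in $\mathbb R_{\rm an}$. Both $f$ and $g$ are bounded, because $\Phi(t)$, $\Phi'(t)$ and $t\Phi'(t)$ are bounded.

Since $\Phi(\pm1)=0$ and $\Phi'(\pm1)=\pm1$, for $\xi\ge1$ we have
$$f(\xi,\pm Y(\xi))=F(\xi),\qquad g(\xi,\pm Y(\xi))=(-\sin\vartheta(\xi),\pm\cos\vartheta(\xi)).$$
In particular $g(x_k)=-q_k$. For $\xi\ge1$ we also have $\cos\vartheta>0$ and $\sin\vartheta\ge\sqrt3/(2\xi^2)$. Hence
$$f_k-f_{k+1}\ge\frac{\sqrt3(\sqrt2-1)}{2\sqrt2\,\xi_k},\qquad\ell_k\sin\psi_k\le\frac{\pi(\sqrt2-1)}{\sqrt3\,\xi_k}.$$
The ratio of these bounds is $3/(2\sqrt2\,\pi)>1/3$, so Lemma 7 applies. □

## 6 Conclusion

LSTT+ and MLSTT+ need no bounded level set on definable functions that are bounded below and have a uniformly continuous gradient on the level set. With a Lipschitz gradient, MLSTT+ also has the iteration complexity of steepest descent on this class, up to a factor that is necessarily exponential in the crossing number. The bound counts iterations, not the evaluations made by the line search. We have not proved a rate for LSTT+, and we do not claim that the whole sequence $\|g_k\|$ tends to zero in general.
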